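\documentclass[11pt]{article}
\usepackage{amsmath,amsthm,amssymb}
\usepackage[margin=1in]{geometry}
\usepackage[round]{natbib}
\usepackage{sectsty}
\sectionfont{\centering}
\newtheorem{mydef}{Definition}
\newtheorem{myprop}{Proposition}
\newtheorem{lemma}{Lemma}
\newcommand{\E}{\mathrm{E}}
\newcommand{\var}{\mathrm{var}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\cD}{\mathcal{D}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\cG}{\mathcal{G}}
\newcommand{\ii}{\mathrm{i}}
\allowdisplaybreaks

\begin{document}

\title{The Marginals of a Dirichlet-Based P\'olya Tree Determine Its Copula}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
The Dirichlet-based P\'olya tree (D-P tree) was proposed as a prior for copula estimation with known marginals, but the marginals of its draws are random. We ask how much uncertainty about the copula is left when the prior is conditioned on its marginals. The answer is none. In every dimension $d\ge2$, and for all nondecreasing hyper-parameters with $\sum_m1/\alpha_m<\infty$, including the canonical $\alpha_m=m^2$, the joint density is almost surely a function of its $d$ one-dimensional marginals. In particular, the posterior based on unpaired samples from the marginals concentrates on a single copula. Exactly uniform marginals form a null event, which we treat separately. The bivariate tree of depth $M$, conditioned to be a copula, collapses to the independence copula at an exponential rate in $2^M$, and no set of $o(2^M/M)$ observations can prevent this.

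\medskip\noindent KEY WORDS: copula, P\'olya tree, Bayesian identification, multiplicative cascade, given marginals
\end{abstract}

\section{INTRODUCTION}

The theorem of \citet{sklar} splits a continuous multivariate distribution into its marginals and its copula, and any marginals can be combined with any copula. Knowledge of the marginals therefore places no restriction on the dependence. One would expect a nonparametric prior on joint densities to retain at least some of this freedom.

In this article we show that the Dirichlet-based P\'olya tree (D-P tree) of \citet{ning} retains none of it. This prior splits each dyadic cube into $2^d$ subcubes with symmetric Dirichlet weights of parameter $\alpha_m$ at level $m$. Ning and Shephard use it to estimate a copula when the marginals are known. They note that its draws do not have uniform marginals, and they correct the draws afterwards. The Bayesian alternative is to condition on what is known, which raises our question: what is the law of a D-P tree given its marginals?

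We give two answers. First, the conditional law is almost surely a point mass: there is a measurable map that recovers the whole $d$-dimensional density from its $d$ one-dimensional marginals (Proposition \ref{prop:main}). Second, for the particular value of the marginals that defines a copula, the conditioned bivariate tree degenerates to the independence copula as its depth grows (Proposition \ref{prop:collapse}). The two facts have a common cause. The noise that the tree adds to a marginal at fine scales has local variance proportional to $\int p(x,y)^2dy$, where $p$ is the joint density, and this quantity depends on the copula.

Earlier priors with exactly prescribed marginals have been built directly on the constrained set \citep{guillotte,kuschinski,dreassi}. The closest work on conditioning is that of \citet{kessler}, who keep the conditional law of a nonparametric prior given finitely many functionals, such as the margins of a table, and show that the support is preserved. Our results show that for the D-P tree this conditional law degenerates when the functionals are the entire marginals. In a nonidentified model, the conditional prior given the identified parameter is never revised \citep{poirier}. If that conditional prior is degenerate, the model is called Bayesian identified, and \citet{florens} give examples involving hyper-parameters of Gaussian and Dirichlet processes. Here the parameter that the prior identifies is the whole copula. For a Dirichlet process whose base measure has continuous marginals the analogous statement is elementary, since atoms can be paired by their weights. A D-P tree has a density, and there are no atoms to pair.

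The D-P tree is also a multiplicative cascade. \citet{barral} study the dimensions and absolute continuity of the coordinate projections of planar cascades. \citet{aru} and \citet{vihko} recover a random field from its multiplicative chaos, observed on the whole domain. We know of no earlier result that recovers a cascade, or a P\'olya tree, from its coordinate projections. Our proof borrows two classical ideas: that quadratic variation reveals a local variance \citep{baxter}, and Wiener's device of averaging a product of Fourier transforms over a long interval. Its intermediate data, the moments of a function along lines, resemble those of histogram tomography \citep{lionheart}, but we have only the coordinate directions.

Section \ref{sec:prior} sets up the prior and the two kinds of conditioning. Section \ref{sec:approach} describes the reconstruction, and Section \ref{sec:prop} states the main results. Section \ref{sec:disc} discusses their scope, and Section \ref{sec:conc} concludes. The longer proofs are in the Appendix.

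\section{THE D-P TREE AND ITS MARGINALS}\label{sec:prior}

\subsection{The Prior}

Fix $d\ge2$, and put $b=2^d$ and $I=[0,1)^d$. Let $\cD_n$ be the set of the $b^n$ dyadic subcubes of $I$ of side $2^{-n}$.

\begin{mydef}[\citealp{ning}]
For every $m\ge1$ and $Q\in\cD_{m-1}$, independently, let $(Z_R)_R\sim Dirichlet(\alpha_m,\dots,\alpha_m)$, where $R$ runs over the $b$ children of $Q$, and put $W_R=bZ_R$. The depth-$n$ density $p_n(x)$ is the product of the $W_R$ over the cubes $R\ni x$ of levels $1,\dots,n$. The D-P tree is the random probability measure with $\cP(Q)=b^{-n}p_n(Q)$ for $Q\in\cD_n$.
\end{mydef}

This is a multivariate P\'olya tree; see also \citet{lavine} and \citet{hanson}. Throughout we assume
\begin{equation}\label{eq:A}
0<\alpha_1\le\alpha_2\le\cdots,\qquad\sum_m1/\alpha_m<\infty .
\end{equation}
Summability is the usual condition for absolute continuity \citep{kraft}. Condition \eqref{eq:A} covers $\alpha_m\propto m^{1+\delta}$ for every $\delta>0$, as well as exponentially growing sequences. Under it, $\cP$ has the density $p=\lim p_n$.

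We write $\sigma_m=\alpha_m^{-1/2}$, $W_m$ for a generic weight of level $m$, and $\cF_n$ for the $\sigma$-field of the weights of levels at most $n$. For a finite union $A$ of dyadic cubes and complex $z$ with $\operatorname{Re}z>0$, let
\[
\nu_z(A)=\int_Ap(x)^z\,dx .
\]

\subsection{Conditioning on the Marginals}

A \emph{slab} of level $n$ in direction $i$ is a set $\{x\in I:x_i\in J\}$, where $J$ is a dyadic interval of length $2^{-n}$. Let $\cP^{(1)},\dots,\cP^{(d)}$ be the marginals of $\cP$, and let $\cG$ be the completed $\sigma$-field that they generate. Equivalently, $\cG$ is generated by the masses of the slabs.

The conditional law given $\cG$ is defined only for almost every value of the marginals, so uniform marginals need their own definition. At finite depth there is a natural one, because the constraint is linear in the cell masses.

\begin{mydef}\label{def:cond}
Let $d=2$ and $\alpha_1\ge1$. The \emph{conditioned D-P tree} $\Pi_M$ is the law of $p_M$ obtained by restricting the joint density of $(\cP(Q))_{Q\in\cD_M}$ to the affine subspace on which both marginals of $p_M$ are uniform, and normalizing.
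\end{mydef}

The normalizing constant is finite and positive (Appendix \ref{app:collapse}). This prior looks attractive. Every draw is a copula, every copula density that is constant on the cubes of $\cD_M$ is in its support, and it is updated by adding cell counts to the Dirichlet parameters.

\section{OUR APPROACH: READING THE JOINT LAW FROM THE MARGINALS}\label{sec:approach}

\subsection{Powers of the Density}

The first step uses one marginal at a time. A slab $S$ of level $n$ is the union of two slabs $S^+,S^-$ of level $n+1$. Put $\Delta_k(S)=\nu_k(S^+)-\nu_k(S^-)$.

\begin{myprop}[Iterated covariation]\label{prop:power}
Let $A$ be a slab in direction $i$, let $k\ge1$ be an integer, and let $c_{n,k}=k(b\alpha_{n+1}+k)^{-1}\prod_{m>n}\E W_m^k$. Then, as $n\to\infty$,
\begin{equation}\label{eq:qv}
\frac{b^n}{c_{n,k}}\sum_{S\subset A}\Delta_1(S)\Delta_k(S)\longrightarrow\nu_{k+1}(A)\quad\text{in }L^2,
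\end{equation}
where $S$ runs over the slabs of level $n$ in direction $i$. Hence, by induction, every $\nu_k(A)$ is almost surely a function of $\cP^{(i)}$.
\end{myprop}

It remains to pass from slabs to their intersections. We do this in two different ways, according to whether $\sum\sigma_m$ converges.

\subsection{Summable Fluctuations: Correlating the Marginals}

When $p$ is bounded, its integer powers determine its complex powers. At high frequencies $t$, the contributions of different cubes to $\nu_{a+\ii t}$ are out of phase, so correlating two sets isolates the cubes that they share.

\begin{myprop}[Cross-correlation]\label{prop:fourier}
Fix $a\ge2$. There are deterministic functions $\omega_n(t)$, positive for large $t$, such that for all finite unions $A,B$ of dyadic cubes,
\begin{equation}\label{eq:cc}
\lim_{n\to\infty}\limsup_{T\to\infty}\ \E\left|\frac{b^n}{T}\int_T^{2T}\frac{\nu_{a+\ii t}(A)\,\overline{\nu_{a+\ii t}(B)}}{\omega_n(t)}\,dt-\nu_{2a}(A\cap B)\right|^2=0 .
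\end{equation}
If $\sum\sigma_m<\infty$, then $p$ is almost surely bounded and $\cP$ is $\cG$-measurable.
\end{myprop}

\subsection{Non-summable Fluctuations: Matching the Peaks}

When $\sum\sigma_m=\infty$, as for $\alpha_m=m^2$, we use high real powers instead. Put
\[
H_k(A)=k^{-1}\log\nu_k(A),
\]
a soft maximum of $\log p$ over $A$. The highest peak in a given cube turns out to dominate each thin slab through it. It is therefore seen, with the same height, from all $d$ axes.

Call $R\in\cD_n$ \emph{matched} if the values of $H_k$ on the $d$ slabs of level $n$ that contain $R$ differ pairwise by at most $k^{-1/2}$. For a coarser cube $Q$, let $\hat H_{k,n}(Q)$ be the largest value of $H_k$ on a slab of level $n$ that contains a matched cube $R\subset Q$, or $0$ if there is no such cube. By Proposition \ref{prop:power}, $\hat H_{k,n}(Q)$ is $\cG$-measurable.

\begin{myprop}[Peak matching]\label{prop:peak}
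Suppose $\sum\sigma_m=\infty$. For every $\ell\ge1$ and $Q\in\cD_\ell$,
\begin{equation}\label{eq:pm}
\lim_{n\to\infty}\limsup_{k\to\infty}\ \Pr\big(|\hat H_{k,n}(Q)-H_k(Q)|>k^{-1/2}\big)=0 ,
\end{equation}
and $\cP$ is $\cG$-measurable.
\end{myprop}

\section{PROPERTIES OF THE D-P TREE GIVEN ITS MARGINALS}\label{sec:prop}

\subsection{The Marginals Determine the Copula}

\begin{myprop}[Determination]\label{prop:main}
Let $d\ge2$ and assume \eqref{eq:A}. There is a Borel map $\Phi$, depending only on $d$ and $(\alpha_m)$, such that
\[
\cP=\Phi(\cP^{(1)},\dots,\cP^{(d)})\quad\text{almost surely.}
\]
In particular, the conditional law of the copula of $\cP$ given the marginals is almost surely a point mass.
\end{myprop}

\begin{proof}
One of Propositions \ref{prop:fourier} and \ref{prop:peak} applies, so $\cP$ is $\cG$-measurable. It takes values in a Polish space, and the Doob--Dynkin lemma gives $\Phi$.
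\end{proof}

No marginal can be omitted, since reflecting the $i$th coordinate preserves the prior and the other marginals. The multiplicative structure matters too. For a Haar series with independent coefficients, the coordinate projections are independent of all the interaction coefficients.

\subsection{Consequences for Inference}

\begin{myprop}[Paired data, unpaired data and truncation]\label{prop:inf}
Assume \eqref{eq:A}.
\begin{enumerate}
\item Under the posterior given a finite sample from $\cP$, the identity of Proposition \ref{prop:main} still holds almost surely, with the same $\Phi$.
\item Suppose that, given $\cP$, we observe $d$ independent samples of size $N$, one from each marginal. Almost surely, the posterior probability of every $L^1$ neighborhood of $p$ tends to $1$ as $N\to\infty$.
\item If $\cG_M$ is generated by the marginals of $p_M$, then $\E\int_I|p_M-\E(p_M\mid\cG_M)|\to0$.
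\end{enumerate}
\end{myprop}

\begin{proof}
(1) The posterior is absolutely continuous with respect to the prior. (2) The infinite samples determine the marginals, and hence $p$. By L\'evy's zero--one law, the posterior probability of a ball $B\subset L^1(I)$ tends almost surely to $1\{p\in B\}$. Apply this to a countable base of balls. (3) The $\cG_M$ increase and generate $\cG$, so $\E(p\mid\cG_M)\to p$ in $L^1(\Pr\times dx)$. Also $p_M\to p$ in that space.
\end{proof}

By part 1, once the marginals are given, paired observations have no influence on the inferred copula. Part 2 is more troubling, because unpaired samples have the same law under all joint distributions with the same marginals. Take a prior-typical $\cP$, and let the true distribution be the product of its marginals. The posterior still concentrates at $\cP$, which is almost surely not a product measure since its first split has a density on the simplex. The posterior thus becomes certain of one specific dependence structure among variables that are independent and were never observed together.

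\subsection{Collapse under Uniform Marginals}

\begin{myprop}[Collapse to independence]\label{prop:collapse}
Let $d=2$, and assume \eqref{eq:A} and $\alpha_1\ge1$. Let $N=N_M=o(2^M/M)$, where $N=0$ is allowed. For every $\delta>0$,
\[
\limsup_{M\to\infty}\ 2^{-M}\log\sup_{y_1,\dots,y_N\in I}\Pi_M\Big(\int_I|p_M-1|>\delta\ \Big|\ y_1,\dots,y_N\Big)\le-\frac{\delta^2}{24}.
\]
\end{myprop}

The unconditioned densities $p_M$ have a nondegenerate limit. The conditioned ones converge in total variation to the independence copula, and so does the posterior for any fixed data set. The reason is that passing from level $m$ to level $m+1$ imposes $2^{m+1}$ constraints. They are easiest to meet when the noise in the marginals is smallest, and among copula densities this happens only at $p_m\equiv1$.

\section{DISCUSSION}\label{sec:disc}

\subsection{Copula Normalizing}

The estimator of \citet{ning} does not condition on the marginals, and our results do not affect it. They do give a reason to correct the marginals by a transformation, as those authors propose, and not by conditioning a deep tree.

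Another option is to impose the constraints one level at a time, without reweighting the earlier levels. This means using the normalized kernels $K_m/w_m$ of Appendix \ref{app:collapse}. The symmetry and variance bounds given there make $(p_m)$ an $L^2$-bounded martingale of copula densities, so it has a nondegenerate limit. That prior is no longer updated simply by adding counts.

\subsection{Limitations}

Proposition \ref{prop:main} is qualitative. The reconstruction takes several successive limits, and we obtain no rate in parts 2 and 3 of Proposition \ref{prop:inf}. Proposition \ref{prop:collapse} has a rate, but it is proved only for $d=2$ and says nothing when $N$ is of order $2^M$ or larger. We have not treated $\sum1/\alpha_m=\infty$. For constant $\alpha_m$ the tree is a homogeneous cascade, and we do not know whether its marginals determine it.

\section{CONCLUSION}\label{sec:conc}

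Under the usual hyper-parameters, a D-P tree ties its copula to its marginals completely. Typical marginals determine the joint density, and uniform marginals force independence in the bivariate limit. A large support is therefore no guarantee that a prior stays open-minded about dependence once the marginals are known. When the marginals are much better known than the joint law, the conditional prior of the copula should be examined, or specified directly.

\appendix
\begin{center}\bf\LARGE APPENDIX\end{center}

\section{PRELIMINARIES}

Constants $C,c>0$ may change from line to line. They may depend on $d$, on the sequence $(\alpha_m)$ and on exponents that are being held fixed, but not on the level unless this is indicated. We write $\|\cdot\|_q$ for the $L^q$ norm of a random variable.

\subsection{Standard Inequalities}

\begin{itemize}
\item[(T1)] Martingale differences satisfy $\|\sum d_j\|_4^2\le C\sum\|d_j\|_4^2$. This is the square function inequality \citep{burkholder} followed by Minkowski's inequality.
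\item[(T2)] If $\gamma_1,\dots,\gamma_r$ are independent real variables with log-concave densities and $f$ is smooth, then $\var f(\gamma)\le12\sum_j\var(\gamma_j)\,\E(\partial_jf(\gamma))^2$. This is the one-dimensional Poincar\'e inequality of \citet{bobkov}, tensorized.
\item[(T3)] Marginals of log-concave functions are log-concave \citep{prekopa}.
\item[(T4)] Let $\theta$ have density proportional to $e^{-U}$ on a convex subset of a Euclidean space, with $\nabla^2U\ge\kappa^{-1}\mathrm{Id}$, and let $f$ be $L$-Lipschitz. Then $\var f(\theta)\le\kappa L^2$ \citep{brascamp} and $\Pr(f(\theta)\ge\E f(\theta)+r)\le e^{-r^2/(2\kappa L^2)}$ for $r>0$ \citep{ledoux}.
\end{itemize}

\subsection{Basic Estimates}

A Dirichlet vector is a normalized vector of independent gamma variables. For integers $k\ge1$ and for $q<\infty$, this gives
\begin{equation}\label{eq:mom}
\E W_m^k=\prod_{j=0}^{k-1}\frac{1+j/\alpha_m}{1+j/(b\alpha_m)}\le e^{k^2\sigma_m^2/2},\qquad
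\|W_m-1\|_q+\|\log W_m\|_q\le C\sigma_m,
\end{equation}
and $|\E\log W_m|\le C\sigma_m^2$. Hence $p_n\to p$ in every $L^q(\Pr\times dx)$, and $0<p(x)<\infty$ almost surely for each $x$. As $m\to\infty$, the vector $\sigma_m^{-1}(W_R-1)_R$ of one split converges in law to $(G_R)_R$, a standard normal vector in $\mathbb{R}^b$ minus the average of its coordinates.

For $Q\in\cD_n$ put $Y_Q(z)=b^n\int_Q(p/p_n)^z$. The random functions $Y_Q$, $Q\in\cD_n$, are i.i.d.\ and independent of $\cF_n$. They satisfy $Y_Q(1)=1$ and
\begin{equation}\label{eq:fac}
\nu_z(Q)=b^{-n}p_n(Q)^zY_Q(z).
\end{equation}
For a split of level $m$ put $U_m(z)=b^{-1}\sum_RW_R^z-\E W_m^z$. Let $\mu_m(z)=\prod_{j>m}\E W_j^z$. For fixed $z$ with $\operatorname{Re}z\ge1$ this product converges, because $\E W_j^z=1+O(\sigma_j^2)$.

\begin{lemma}\label{lem:Y}
Let $Q\in\cD_n$ and $a=\operatorname{Re}z\ge1$. With $C$ independent of $\operatorname{Im}z$,
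\begin{align*}
\|Y_Q(z)-\E Y_Q(z)\|_2^2&\ge\sum_{m>n}b^{n+1-m}|\mu_m(z)|^2\|U_m(z)\|_2^2,\\
\|Y_Q(z)-\E Y_Q(z)\|_4^2&\le C\sum_{m>n}b^{n+1-m}|\mu_m(z)|^2\|U_m(z)\|_4^2 .
\end{align*}
In particular, $\|Y_Q(k)-\E Y_Q(k)\|_4\le C\sigma_{n+1}$ for each fixed integer $k\ge1$.
\end{lemma}

\begin{proof}
The martingale $\mu_m(z)b^n\int_Q(p_m/p_n)^z$, $m\ge n$, converges to $Y_Q(z)$ in $L^4$. Therefore
\[
Y_Q(z)-\E Y_Q(z)=\sum_{m>n}\ \sum_{R\in\cD_{m-1},\,R\subset Q}\mu_m(z)\,b^{n+1-m}\Big(\frac{p_{m-1}(R)}{p_n(Q)}\Big)^zU_R,
\]
where $U_R$ is the copy of $U_m(z)$ formed from the split of $R$. Listed level by level, the terms are martingale differences. There are $b^{m-1-n}$ terms at level $m$. The ratio in each term is independent of $U_R$, and its $a$th power has $L^2$ and $L^4$ norms in $[1,C]$. Orthogonality and (T1) give the two bounds. For $z=k$ we have $\mu_m\le C$ and $\|U_m\|_4\le C\sigma_m\le C\sigma_{n+1}$.
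\end{proof}

\begin{lemma}\label{lem:shift}
For distinct $Q,Q'\in\cD_n$, the variable $\log p_n(Q)-\log p_n(Q')$ has a bounded density.
\end{lemma}

\begin{proof}
Let $R\supset Q$ and $R'\supset Q'$ be distinct siblings. The variable is $\log(W_R/W_{R'})$ plus an independent term, and $\log(W_R/W_{R'})$ is a difference of two independent log-gamma variables.
\end{proof}

\section{PROOFS}

\subsection{Proof of Proposition \ref{prop:power}}

Write $\alpha=\alpha_{n+1}$ and $\sigma=\sigma_{n+1}$. For a child $R$ of $Q\in\cD_n$, let $e_R=\pm1$ according to the half of $Q$, in direction $i$, that contains $R$. By \eqref{eq:fac},
\[
\Delta_k(S)=b^{-n}\sum_{Q\in\cD_n,\,Q\subset S}p_n(Q)^kD_k(Q),\qquad D_k(Q)=b^{-1}\sum_Re_RW_R^kY_R(k).
\]
The pairs $(D_1(Q),D_k(Q))$ are i.i.d., centered and independent of $\cF_n$. Since $\sum e_R=0$, we may subtract $\E Y_R(k)$ from each $W_R^kY_R(k)$. Then \eqref{eq:mom} and Lemma \ref{lem:Y} give $\|D_k(Q)\|_4\le C\sigma$.

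For distinct siblings $R,R'$,
\[
\E W_R^{k+1}=\frac{b(\alpha+k)}{b\alpha+k}\,\E W_R^k,\qquad\E W_R^kW_{R'}=\frac{b\alpha}{b\alpha+k}\,\E W_R^k .
\]
As $\sum_{R\ne R'}e_Re_{R'}=-b$, it follows that $\E D_1(Q)D_k(Q)=c_{n,k}\ge c\sigma^2$. Let $L_n$ be the left side of \eqref{eq:qv}. Then
\[
\E(L_n\mid\cF_n)=\int_Ap_n^{k+1}\longrightarrow\nu_{k+1}(A)\quad\text{in }L^2 .
\]
A slab of level $n$ contains $(b/2)^n$ cubes of $\cD_n$, so (T1) gives $\|\Delta_k(S)\|_4^2\le C(2b)^{-n}\sigma^2$. Given $\cF_n$, the at most $2^n$ terms of $L_n$ are independent. Hence
\[
\E\,\var(L_n\mid\cF_n)\le\frac{b^{2n}}{c_{n,k}^2}\sum_S\|\Delta_1(S)\|_4^2\|\Delta_k(S)\|_4^2\le C2^{-n},
\]
and \eqref{eq:qv} follows. \qed

\subsection{Proof of Proposition \ref{prop:fourier}}

Write $z=a+\ii t$, and define $\omega_n(t)=\E|Y_Q(z)|^2$ for $Q\in\cD_n$.

\emph{Step 1: comparison of moments.} Put $\tau=t\sigma_m$. We claim that for all large $m$ and $t$,
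\begin{equation}\label{eq:U}
c\min(1,\tau^2)\le\|U_m(z)\|_2\le\|U_m(z)\|_4\le C\min(1,\tau^2).
\end{equation}
The function $w^z$ is bounded on $[0,b]$, and its second derivative there is $O(t^2)$. Since $\sum_R(W_R-1)=0$, Taylor's formula and \eqref{eq:mom} give the upper bound.

If the lower bound failed, then $\|U_m(z)\|_2/\min(1,\tau^2)\to0$ along a sequence with $m,t\to\infty$ and $\tau\to\tau_0\in[0,\infty]$. Put $F=b^{-1}\sum_RW_R^z$, so that $\|U_m(z)\|_2^2=\var F$.
\begin{itemize}
\item If $\tau_0=0$, then $\tau^{-2}(F-1)$ converges in law to $-(2b)^{-1}\sum G_R^2$, because the third-order Taylor remainder of $F$ is $O_P(\tau^3)$. The limit is not constant, so $\liminf\tau^{-4}\var F>0$.
\item If $0<\tau_0<\infty$, then $F$ converges in law to the nonconstant variable $b^{-1}\sum e^{\ii\tau_0G_R}$, so $\liminf\var F>0$.
\item Let $\tau_0=\infty$. By Stirling's formula and Scheff\'e's lemma, the densities of $\sigma_m^{-1}\log W_R$ and of $\sigma_m^{-1}\log(W_R/W_{R'})$, $R\ne R'$, converge in $L^1$ to normal densities. Their characteristic functions at $\tau$ therefore tend to $0$. Since $W_R^a\to1$ in $L^2$, we get $\E W_R^z\to0$ and $\E W_R^z\overline{W_{R'}^z}\to0$. Thus $\var F\to1/b$.
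\end{itemize}
Each case is a contradiction, which proves \eqref{eq:U}.

Now use Lemma \ref{lem:Y}. Since $\mu_m(z)\to1$ as $m\to\infty$, we have $\omega_n(t)>0$ for large $t$. For large $n$ and $t$ we also have $\|Y_Q-\E Y_Q\|_4\le C\|Y_Q-\E Y_Q\|_2$, and so
\begin{equation}\label{eq:hyper}
\E|Y_Q(z)|^4\le C\omega_n(t)^2 .
\end{equation}

\emph{Step 2: proof of \eqref{eq:cc}.} Take $n$ so large that $A$ and $B$ are unions of cubes of $\cD_n$. By \eqref{eq:fac}, the statistic in \eqref{eq:cc} equals
\[
b^{-n}\sum_{Q\subset A,\,Q'\subset B}p_n(Q)^ap_n(Q')^aJ_{QQ'},\qquad
J_{QQ'}=\frac1T\int_T^{2T}\Big(\frac{p_n(Q)}{p_n(Q')}\Big)^{\ii t}\,\frac{Y_Q(z)\overline{Y_{Q'}(z)}}{\omega_n(t)}\,dt .
\]
Let $Q\ne Q'$. Condition on $Y_Q$ and $Y_{Q'}$, and integrate over $\log p_n(Q)-\log p_n(Q')$. Lemma \ref{lem:shift} and Plancherel's theorem give
\[
\E|J_{QQ'}|^2\le\frac{C_n}{T^2}\int_T^{2T}\frac{\E|Y_Q(z)|^2\,\E|Y_{Q'}(z)|^2}{\omega_n(t)^2}\,dt=\frac{C_n}{T}.
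\]
Since $p_n\le b^n$, the off-diagonal terms vanish in $L^2$ as $T\to\infty$. The variables $J_{QQ}$ are i.i.d.\ and independent of $\cF_n$. They have mean $1$, and second moment at most $C$ by \eqref{eq:hyper}. So the diagonal sum is within $Cb^{-n/2}$ of $\int_{A\cap B}p_n^{2a}$ in $L^2$, uniformly in large $T$. Letting $n\to\infty$ proves \eqref{eq:cc}.

\emph{Step 3: boundedness.} Assume $\sum\sigma_m<\infty$. By \eqref{eq:mom} with $k=\lceil1/\sigma_m\rceil$ and Jensen's inequality, $\E W_m^{1/\sigma_m}\le K$ for a constant $K$. By Markov's inequality, the probability that one of the $b^j$ paths of length $j$ from the root has $\sum_{m\le j}\sigma_m^{-1}\log W_m>j\log(2bK)$ is at most $2^{-j}$. So there is almost surely a finite $K'>0$ such that these sums are at most $K'j$ for all $j$ and all paths. As $\sigma_m$ is nonincreasing, summation by parts gives $\log p_n\le K'\sum_m\sigma_m$ for all $n$.

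\emph{Step 4: measurability.} Call $A$ \emph{observable} if $\nu_k(A)$ is $\cG$-measurable for every integer $k\ge4$. Slabs are observable by Proposition \ref{prop:power}. If $A$ is observable, then $\operatorname{ess\,sup}_Ap=\lim_k\nu_k(A)^{1/k}$ is $\cG$-measurable and finite. For $\operatorname{Re}z>0$, the Stone--Weierstrass theorem shows that $u^z$ is a uniform limit, on each interval $[0,K]$, of linear combinations of $u^4,u^5,\dots$. Hence $\nu_z(A)$ is $\cG$-measurable for all such $z$.

By \eqref{eq:cc} with $a=k/2$, the intersection of two observable sets is therefore observable. A dyadic cube $Q$ is an intersection of $d$ slabs, so it is observable, and $\cP(Q)=\nu_1(Q)$ is $\cG$-measurable. \qed

\subsection{Proof of Proposition \ref{prop:peak}}

In this proof no constant depends on $k$. Put $X_R=\log W_R$. For $R\in\cD_n$, \eqref{eq:fac} gives
\begin{equation}\label{eq:HF}
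H_k(R)=\log p_n(R)+F_R,\qquad F_R=k^{-1}\log\{b^{-n}Y_R(k)\},
\end{equation}
where the $F_R$ are i.i.d.\ and independent of $\cF_n$. If $A$ is a nonempty union of cubes of $\cD_n$, then
\begin{equation}\label{eq:max}
0\le H_k(A)-\max_{R\in\cD_n,\,R\subset A}H_k(R)\le k^{-1}n\log b .
\end{equation}

\emph{Step 1: variances.} Let $v_n=24\sum_{m>n}\psi'(\alpha_m)$, where $\psi'(\alpha)\le\alpha^{-1}+\alpha^{-2}$ is the trigamma function. Then $v_0<\infty$ and $v_n\to0$. We show that
\begin{equation}\label{eq:var}
\var H_k(A)\le v_0,\qquad\var F_R\le v_n\quad(R\in\cD_n).
\end{equation}
Write $Z_R=e^{\gamma_R}/\sum_{R'}e^{\gamma_{R'}}$, where the sum is over the children of the parent $\hat R$ of $R$ and the $\gamma_R$ are independent log-gamma variables. These have log-concave densities, with variance $\psi'(\alpha_m)$ at level $m$. Let $f=k^{-1}\log\int_Ap_j^k$, and let $\pi$ be the probability measure with density proportional to $1_Ap_j^k$. For $R$ of level $m\le j$,
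\[
\partial f/\partial\gamma_R=\pi(R)-Z_R\,\pi(\hat R).
\]
This is a difference of two probability vectors indexed by $\cD_m$, so its squares sum to at most $2$. By (T2), $\var f\le v_0$. Let $j\to\infty$, and apply Fatou's lemma to the squared difference of two independent copies. This proves the first bound, including square integrability. The same argument in the subtree below $R$ proves the second.

\emph{Step 2: a fixed thin slab is low.} Let $h_k=\E H_k(I)$. We show that there are numbers $g_n\to\infty$ such that every slab $S$ of level $n$ satisfies
\begin{equation}\label{eq:gap}
\E H_k(S)\le h_k-g_n+k^{-1}n\log b .
\end{equation}
By symmetry take $S=\{x_1<2^{-n}\}$. Label the children of a cube by $(e,j)$, where $e\in\{0,1\}$ refers to the first coordinate and $j\in\{0,1\}^{d-1}$. The cubes of $\cD_n$ in $S$ are the leaves of the $(b/2)$-ary subtree that always takes $e=0$. A second $(b/2)$-ary subtree takes, for each $j$, whichever of $(0,j)$ and $(1,j)$ has the larger weight. The choice of a node depends only on the splits of its strict ancestors. So in both subtrees, the splits at the nodes and the variables $F_R$ at the leaves are independent and have their original laws.

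We may therefore compare the two subtrees on one abstract $(b/2)$-ary tree of depth $n$. It carries an independent vector $(X_{ej})$ at each internal node and an independent copy of $F$ at each leaf. Over paths $(j_1,\dots,j_n)$, define
\[
M_0=\max\Big\{\sum_{m\le n}X_{0j_m}+F\Big\},\qquad M_1=\max\Big\{\sum_{m\le n}\max(X_{0j_m},X_{1j_m})+F\Big\}.
\]
By \eqref{eq:HF} and \eqref{eq:max}, $\E H_k(S)\le\E M_0+k^{-1}n\log b$ and $h_k\ge\E M_1$. Let $\mathcal E$ be generated by all the $X_{0j}$ and all the $F$. The path attaining $M_0$ is $\mathcal E$-measurable, and along it
\begin{equation}\label{eq:gain}
M_1-M_0\ge\sum_{m\le n}(X_{1j_m}-X_{0j_m})_+ .
\end{equation}

Call a split of level $m$ \emph{calm} if $\max_j|X_{0j}|\le\lambda\sigma_m$. By \eqref{eq:mom}, we can fix $\lambda$ so that each split fails to be calm with probability at most $(8b)^{-2}$. The probability that some path has more than $r/2$ non-calm splits among its first $r$ is then at most $b^r2^r(8b)^{-r}=4^{-r}$. Thus, on an event in $\mathcal E$ of probability at least $2/3$, every path has at least $r/2$ calm splits among its first $r$, for every $r\le n$. On this event, summation by parts shows that every path has
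\[
\sum_{m\le n}\sigma_m1\{\text{its split of level $m$ is calm}\}\ge\tfrac12\sum_{m\le n}\sigma_m .
\]

Let $\bar W$ be the average of the $b/2$ weights $W_{0j}$ of a split of level $m$. By the gamma representation,
\[
X_{1j}=\log(2-\bar W)+\log(bB_j/2),\qquad B_j\sim Beta\big(\alpha_m,(b/2-1)\alpha_m\big),
\]
with $B_j$ independent of $\mathcal E$. For a calm split and large $m$, the first term is at least $-2\lambda\sigma_m$. Since $b\ge4$, the variable $\sigma_m^{-1}\log(bB_j/2)$ has a nondegenerate normal limit. So it exceeds $3\lambda+1$ with probability at least $c>0$ for large $m$. Hence there is $m_0$ such that each calm split of level $m\ge m_0$ contributes at least $c\sigma_m$ to the conditional expectation of the right side of \eqref{eq:gain}. This proves \eqref{eq:gap} with
\[
g_n=\frac{2c}{3}\Big(\frac12\sum_{m\le n}\sigma_m-\sum_{m<m_0}\sigma_m\Big)\longrightarrow\infty .
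\]

\emph{Step 3: the top of $Q$ is visible from every axis.} Let $n>\ell$. Put $\eta=k^{-1/2}$, and take $k$ so large that $k^{-1}n\log b\le\eta$. The \emph{top} of a union of cubes of $\cD_n$ is the cube in it with the largest $H_k$. It is almost surely unique, by \eqref{eq:HF} and Lemma \ref{lem:shift}. Let $R^*$ be the top of $Q$, and let $S_i^*$ be the slab of level $n$ in direction $i$ that contains it. If $R^*$ is not the top of $S_i^*$, then that top lies outside $Q$, and \eqref{eq:max} gives
\begin{equation}\label{eq:bad}
H_k(S_i^*\setminus Q)\ge H_k(Q)-\eta .
\end{equation}
We compare both sides with $u=h_k-g_n/2$.

The values of $H_k$ on the cubes of $\cD_\ell$ have a common law. So \eqref{eq:max} and \eqref{eq:var} give $h_k\le\E H_k(Q)+C_\ell$, where $C_\ell=(b^\ell v_0)^{1/2}+\ell\log b$. For large $n$, Chebyshev's inequality gives
\[
\Pr(H_k(Q)-\eta<u)\le v_0(g_n/2-C_\ell-1)^{-2}.
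\]
The position of $R^*$ depends only on the splits of $Q$ and its descendants, so it is independent of the restriction of $p$ to $I\setminus Q$. Condition on this position, and use $H_k(S\setminus Q)\le H_k(S)$ for each fixed slab $S$. Then \eqref{eq:var} and \eqref{eq:gap} give
\[
\Pr(H_k(S_i^*\setminus Q)\ge u)\le\max_S\Pr(H_k(S)\ge u)\le v_0(g_n/2-1)^{-2}.
\]
Thus the probability of \eqref{eq:bad} tends to $0$ when $k\to\infty$ and then $n\to\infty$. In this limit, $R^*$ is the top of all its $d$ slabs with probability tending to $1$.

\emph{Step 4: there are no false matches.} Fix $n$. By \eqref{eq:HF} and Lemma \ref{lem:shift}, with probability $1-O(\eta)$ the values $H_k(R)$, $R\in\cD_n$, differ pairwise by more than $2\eta$. Assume this event. If $R$ is matched, then by \eqref{eq:max} the tops of its $d$ slabs have values within $2\eta$ of each other. They are therefore the same cube, and this cube is $R$ because it lies in all $d$ slabs. Conversely, a cube that is the top of all its slabs is matched.

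So when $R^*$ is the top of all its slabs, both $\hat H_{k,n}(Q)$ and $H_k(Q)$ lie in $[H_k(R^*),H_k(R^*)+\eta]$. With Step 3, this proves \eqref{eq:pm}.

\emph{Step 5: measurability.} Fix $x\in I$, and let $Q\in\cD_\ell$ contain $x$. The variable $\hat H_{k,n}(Q)-\E F_Q$ is $\cG$-measurable. By \eqref{eq:HF}, it differs from $\log p(x)$ by
\[
\{\hat H_{k,n}(Q)-H_k(Q)\}+\{F_Q-\E F_Q\}+\{\log p_\ell(x)-\log p(x)\}.
\]
Choose first $\ell$, then $n$, then $k$ large. By \eqref{eq:pm} and \eqref{eq:var}, this difference is arbitrarily small in probability. So $p(x)$ is $\cG$-measurable for each $x$. By Fubini's theorem, $\E(\cP(A)\mid\cG)=\int_A\E(p(x)\mid\cG)\,dx=\cP(A)$ for every dyadic cube $A$. \qed

\subsection{Proof of Proposition \ref{prop:collapse}}\label{app:collapse}

\emph{Step 1: a product formula.} The four weights of a split can be written as $W_r=1+u_r\cdot\theta$, where $\theta=(\xi,\eta,\zeta)$ and $u_r$ runs over the vectors $(e,e',ee')$ with $e,e'=\pm1$. Note that $\sum u_r=0$ and $\sum u_ru_r^{\top}=4\,\mathrm{Id}$. For parameter $\alpha$, the vector $\theta$ has mean $0$ and covariance $s^2\mathrm{Id}$, where $s^2=1/(4\alpha+1)$. Its density is proportional to $e^{-U}$, where
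\begin{equation}\label{eq:hess}
U=-(\alpha-1)\sum_r\log W_r,\qquad\nabla^2U\ge\frac{4(\alpha-1)}{\max_rW_r^2}\,\mathrm{Id}.
\end{equation}

For the step from level $m$ to level $m+1$, write $n=2^m$ and $\alpha=\alpha_{m+1}$. Let $q=(q_{ij})_{i,j\le n}$ be the values of $p_m$, and let $\theta_{ij}$ be the split of cell $(i,j)$. If $q$ has uniform marginals, then $p_{m+1}$ has uniform marginals exactly when
\[
V=\Big(\big(\textstyle\sum_jq_{ij}\xi_{ij}\big)_{i\le n},\ \big(\sum_iq_{ij}\eta_{ij}\big)_{j\le n}\Big)\in\mathbb{R}^{2n}
\]
vanishes. Let $w_m(q)$ be the density of $V$ at $0$. By (T3) this density is log-concave, so it is continuous at $0$, an interior point of its support. Let $K_m(q,\cdot)$ be the measure of total mass $w_m(q)$ that is proportional to the restriction of the density of $(\theta_{ij})$ to $\{V=0\}$. We regard it as a kernel from $p_m$ to $p_{m+1}$.

The Haar coefficients $q_{ij}\theta_{ij}$ of levels $m<M$ are affine coordinates for $p_M$. In these coordinates the constraint set is a product of fixed linear subspaces, one for each level. Integrating over them in turn gives
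\begin{equation}\label{eq:Z}
\Pi_M(\cdot)=\mathcal Z_M(\cdot)/\mathcal Z_M(1),\qquad \mathcal Z_M=K_0K_1\cdots K_{M-1}\quad\text{started at }p_0\equiv1 .
\end{equation}

From now on $q$ is positive and has uniform marginals. Each $w_m$ is bounded on such $q$. Indeed, by Birkhoff's theorem there is a permutation $\pi$ with $q_{i\pi(i)}\ge n/n!$ for all $i$. Given the splits of the other cells, $V$ is an affine image of $(\xi_{i\pi(i)},\eta_{i\pi(i)})_i$. That vector has a bounded density, and the determinant of the map is bounded below. Hence $0<\mathcal Z_M(1)<\infty$.

Define $\beta_m=(2\pi ns^2)^{-n}$ and
\[
\rho(q)=\frac1{2n}\Big\{\sum_i\log\Big(\frac1n\sum_jq_{ij}^2\Big)+\sum_j\log\Big(\frac1n\sum_iq_{ij}^2\Big)\Big\}.
\]
If the $\theta_{ij}$ were $N(0,s^2\mathrm{Id})$, then $V$ would have independent coordinates and density $\beta_me^{-n\rho(q)}$ at $0$. A row or column with mean absolute deviation $r$ from $1$ has $r\le2$ and mean square at least $1+r^2$, and $\log(1+r^2)\ge r^2/3$ on $[0,2]$. With Jensen's inequality, this gives
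\begin{equation}\label{eq:rho}
\frac13\Big(\int_I|q-1|\Big)^2\le\rho(q)\le\log\int_Iq^2 .
\end{equation}
Fix $\varepsilon\in(0,1/2)$.

\emph{Step 2: an upper bound.} We show that for large $m$, uniformly in $q$,
\begin{equation}\label{eq:up}
w_m(q)\le\beta_me^{-n\{\rho(q)-\varepsilon\}} .
\end{equation}
Let $\varphi$ be the characteristic function of $(\xi,\eta)/s$, and fix an integer $J\ge2$. For large $\alpha$ and all $t\in\mathbb{R}^2$,
\begin{equation}\label{eq:cf}
|\varphi(t)|\le\Big(1+\frac{|t|^2}{2J+2}\Big)^{-J}\le\prod_{r=1}^2\Big(1+\frac{t_r^2}{J+1}\Big)^{-J/2}.
\end{equation}
The second inequality is the arithmetic--geometric mean inequality. We check the first in three ranges. Near $0$ it follows from $|\varphi(t)|\le1-|t|^2/2+C|t|^3$. On any fixed compact annulus it follows from the uniform convergence of $\varphi$ to $e^{-|t|^2/2}$. For large $|t|$ it follows from $|\varphi(t)|\le C_J|t|^{-2J-1}$.

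This last bound comes from integrating by parts $2J+1$ times, because the derivatives of the density of $\theta/s$ up to that order are bounded in $L^1$ uniformly in large $\alpha$. To see this, note that the density vanishes at the boundary to order $\alpha-1$. Its logarithm has gradient $(\alpha-1)s\sum_ru_r(W_r^{-1}-1)$, and derivatives of order $j\ge2$ bounded by $C\alpha s^j\sum_rW_r^{-j}$. All of these have bounded moments of any fixed order as $\alpha\to\infty$.

Now apply Fourier inversion to $V$. By \eqref{eq:cf} the integral is bounded by a product of $2n$ one-dimensional integrals. Since $\prod_j(1+x_j)\ge1+\sum_jx_j$ for $x_j\ge0$, the factor for row $i$ is at most
\[
\frac1{2\pi}\int\Big(1+\frac{s^2t^2\sum_jq_{ij}^2}{J+1}\Big)^{-J/2}dt=c_J\Big(2\pi s^2\sum_jq_{ij}^2\Big)^{-1/2},
\]
where $c_J=(2\pi)^{-1/2}\int\{1+t^2/(J+1)\}^{-J/2}dt\to1$ as $J\to\infty$. The same holds for columns. Choosing $J$ with $c_J^2\le e^\varepsilon$ proves \eqref{eq:up}.

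\emph{Step 3: a lower bound.} Let $K_m^\varepsilon$ be the restriction of $K_m$ to the convex set on which all the new weights lie in $[1-\varepsilon,1+\varepsilon]$, and let $w_m^\varepsilon$ be its total mass. Condition \eqref{eq:A} implies $\alpha_m/m\to\infty$. By the Chernoff bound for gamma variables, this set has unconditioned probability at least $1-C4^me^{-c(\varepsilon)\alpha}\ge1/2$ for large $m$.

On this set, \eqref{eq:hess} gives $\nabla^2U\ge\kappa^{-1}\mathrm{Id}$ for large $m$, where $\kappa=(1+\varepsilon)^3s^2$. So the law of $(\theta_{ij})$ conditioned on the set has a log-concave density with respect to $N(0,\kappa\,\mathrm{Id})$. By (T3), the resulting law of $V$ has a log-concave density $f$ with respect to the Gaussian law of $V$. The symmetry $(\xi,\eta,\zeta)\mapsto(-\xi,-\eta,\zeta)$, applied in all cells, shows that $f$ is even. Hence $f(0)=\max f\ge1$, and for large $m$,
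\begin{equation}\label{eq:low}
w_m^\varepsilon(q)\ge\tfrac12(1+\varepsilon)^{-3n}\beta_me^{-n\rho(q)}\ge\beta_me^{-n\{\rho(q)+4\varepsilon\}} .
\end{equation}

Both $K_m$ and $K_m^\varepsilon$ are invariant under changing the signs of all the $(\xi_{ij},\zeta_{ij})$, and under changing the signs of all the $(\eta_{ij},\zeta_{ij})$. So the $\theta_{ij}$ are centered under the normalized kernels. Applying (T4) on the subspace $\{V=0\}$ gives, for large $m$,
\begin{equation}\label{eq:theta}
\E|\theta_{ij}|^2\le3\kappa\le11s^2\ \text{ under }K_m^\varepsilon/w_m^\varepsilon,\qquad
\E|\theta_{ij}|^2\le\frac{12}{\alpha-1}\ \text{ under }K_m/w_m .
\end{equation}
Note also that $\int p_{m+1}^2=n^{-2}\sum_{ij}q_{ij}^2(1+|\theta_{ij}|^2)$.

Fix $\ell$ so large that \eqref{eq:up}, \eqref{eq:low} and \eqref{eq:theta} hold for $m\ge\ell$, and $\sum_{m>\ell}11/(4\alpha_m+1)\le\varepsilon$. Consider those $p_\ell$ that have all weights in $[1/2,3/2]$ and $\int p_\ell^2\le e^\varepsilon$. They form a neighborhood of the uniform density, so they have positive $\mathcal Z_\ell$-mass. Start from such a $p_\ell$ and run the chain with kernels $K_m^\varepsilon/w_m^\varepsilon$. Then $\E\int p_m^2\le e^{2\varepsilon}$ for all $m\ge\ell$, and so $\E\rho(p_m)\le2\varepsilon$ by \eqref{eq:rho}. Jensen's inequality and \eqref{eq:low} give
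\[
\E\prod_{m=\ell}^{M-1}w_m^\varepsilon(p_m)\ge e^{-6\varepsilon2^M}\prod_{m=\ell}^{M-1}\beta_m .
\]
All weights along this chain are at least $1/2$. With $\Gamma_M=\prod_{m<M}\beta_m$, we conclude that
\begin{equation}\label{eq:den}
\mathcal Z_M\big(\min p_M\ge2^{-M}\big)\ge c_\varepsilon\,\Gamma_M\,e^{-6\varepsilon2^M}.
\end{equation}

\emph{Step 4: conclusion.} The event $E=\{\int|p_M-1|>\delta\}$ is contained in the union of
\[
E_1=\Big\{\int|p_{M-1}-1|>\delta/2\Big\},\qquad E_2=\Big\{\int|p_M-p_{M-1}|>\delta/2\Big\}.
\]
On $E_1$ we have $\rho(p_{M-1})\ge\delta^2/12$, and $\rho\ge0$ always. By \eqref{eq:up} and the boundedness of $w_0,\dots,w_{\ell-1}$,
\[
\mathcal Z_M(E_1)\le C_\varepsilon\Gamma_Me^{(\varepsilon-\delta^2/24)2^M},\qquad
\mathcal Z_M(E_2)\le C_\varepsilon\Gamma_Me^{\varepsilon2^M}\sup_q\frac{K_{M-1}(q,E_2)}{w_{M-1}(q)} .
\]
With $n=2^{M-1}$, we have $\int|p_M-p_{M-1}|\le n^{-2}\sum q_{ij}|\theta_{ij}|$. By \eqref{eq:theta}, the right side has mean at most $\delta/4$ for large $M$. It is $n^{-1/2}$-Lipschitz in $(\theta_{ij})$, because $q_{ij}\le n$ and $\sum q_{ij}=n^2$. By (T4) with $\kappa=4/(\alpha_M-1)$, the supremum above is at most $\exp\{-\delta^2(\alpha_M-1)n/128\}$. This is eventually smaller than $e^{-\delta^22^M}$.

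The likelihood $\prod_{i\le N}p_M(y_i)$ is at most $4^{MN}$ everywhere, and at least $2^{-MN}$ on the event in \eqref{eq:den}. By \eqref{eq:Z}, for large $M$ and all data,
\[
\Pi_M(E\mid y_1,\dots,y_N)\le C_\varepsilon\,8^{MN}e^{(7\varepsilon-\delta^2/24)2^M}.
\]
Since $MN=o(2^M)$ and $\varepsilon$ is arbitrary, the proposition follows. \qed

\end{document}
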